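# Bounded Languages and the Limits of Descriptive Generalisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freydenberger and Reidenbach have shown that their canonical strategy infers a descriptive terminal-free E-pattern for a language exactly if the language shares a descriptive pattern with one of its finite subsets. Our first main result replaces these finite subsets by arbitrary bounded sublanguages. In particular, the strategy succeeds on every bounded language that has a descriptive pattern at all. From this we derive a characterisation of all classes of context-free languages, indexable or not, that can be generalised by any strategy. Our second main result determines how far the convergence criterion can be simplified: over four or more letters, it is $\Sigma_1^0$-complete for context-free languages, and even for regular ones. We also show that the binary regular language $(aa)^+b(aa)^+baa$ has no descriptive pattern.

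*Keywords:* Inductive inference, Descriptive patterns, Telling sets, Bounded languages, Undecidability

## 1. Introduction

A learner in Gold's model [9] reads the words of a language and has to settle on a grammar for precisely that language. In *descriptive generalisation*, introduced by Freydenberger and Reidenbach [7], it has to settle on a pattern (cf. Angluin [1]) whose language is minimal among the admissible pattern languages containing the target. Such a pattern is called descriptive.

There are two main results in [7]. The first characterises the generalisable indexed families, in the spirit of Angluin's theorem on telltales [2]. The second concerns terminal-free E-patterns and the strategy Canon, which always outputs the least descriptive pattern of the words read so far. Canon succeeds on $L$ if and only if $L$ has a *telling set*, i.e., a finite subset sharing a descriptive pattern with $L$. Both criteria refer to descriptiveness itself, which makes them hard to apply to a given language. Freydenberger and Reidenbach ask for another characterisation of the languages with telling sets, for criteria that exclude such sets, and for natural generalisable classes on which Canon fails.

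In the present paper, we strengthen their theorem on Canon and address these questions. We show that a telling set need not be finite: any bounded sublanguage serves the same purpose. Among the context-free languages, boundedness is the exact dividing line, apart from a trivial case. This allows us to characterise all generalisable classes of context-free languages, without assuming an indexing. Patterns then enter the criterion only through the requirement that descriptive ones exist. We prove that this requirement can fail for binary regular languages, and that it is undecidable for regular languages over four letters.

The inference of minimal generalisations has also been studied by Mukouchi [15], by Kobayashi and Yokomori [13], for restricted regular expressions by Freydenberger and Kötzing [5], and in a statistical setting by Høgsgaard and Pabbaraju [10]. Our results instead rest on the combinatorics of patterns, where two papers are closest to ours. Reidenbach [17] characterises the finite telltales of a terminal-free E-pattern language through letters that can stem from one variable only. The notion of a witness used below is his criterion; our contribution is its extension to infinite sets. Freydenberger and Reidenbach [6] construct a language without a descriptive pattern as an infinite union of pattern languages. By our Lemma 10, that language is not context-free, and we are not aware of an earlier context-free example.

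Section 3 provides the combinatorial tools, Section 4 contains the characterisations, and Section 5 deals with nonexistence and undecidability.

## 2. Definitions

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, let $X=\{x_1,x_2,\dots\}$ be a set of variables, and let $\lambda$ be the empty word. We write $|w|_e$ for the number of occurrences of a symbol $e$ in $w$. Every language to be generalised is assumed to contain a nonempty word.

A language is *bounded* if it is a subset of $w_1^*\cdots w_k^*$ for some words $w_1,\dots,w_k$. A word is *marked* if some letter occurs in it exactly once. A language is marked if it contains a marked word, and *unmarked* otherwise.

Unless stated otherwise, a *pattern* is a string $\delta\in X^+$. The *frequency* of a variable $x$ of $\delta$ is $|\delta|_x$. A *parse* of $w\in\Sigma^*$ is a morphism $\sigma$, defined on the variables of $\delta$ and possibly erasing, with $\sigma(\delta)=w$. The words having a parse form the language $L(\delta)$. A pattern is *succinct* if no shorter pattern has the same language. A *projection* of $\delta$ is obtained by deleting all occurrences of some variables.

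We say that $\delta$ *covers* $L$ if $L\subseteq L(\delta)$. It is *descriptive* of $L$ if, in addition, no pattern $\gamma$ satisfies $L\subseteq L(\gamma)\subsetneq L(\delta)$. The set of descriptive patterns of $L$ is denoted by $D(L)$.

A *text* of $L$ is an infinite sequence of words with range $L$. A class $\mathcal L$ is *generalisable* if some computable function, defined on all initial segments of texts of members of $\mathcal L$, converges on every text of every $L\in\mathcal L$ to an element of $D(L)$.

The computable strategy Canon of [7] outputs the length-lexicographically least descriptive pattern of the set of words read so far (and $x_1$ while it has only read $\lambda$). A *telling set* for $L$ is a finite $S\subseteq L$ with $D(S)\cap D(L)\ne\emptyset$. Every finite language has a descriptive pattern [7, Proposition 5] and so is a telling set for itself.

The two characterisations of Freydenberger and Reidenbach read as follows. We quote the one for indexed families in its general form.

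**Theorem 1** ([7, Theorem 25]). *For every text of $L$, Canon converges on this text to an element of $D(L)$ if and only if $L$ has a telling set.*

**Theorem 2** ([7, Theorems 11 and 13]). *Let $(L_i)_{i\in\mathbb N}$ be a uniformly decidable family of nonempty languages, and let $\mathrm{HYP}(i)\subseteq\mathbb N$ for every $i$. The following are equivalent:*

1. *Some computable function converges, on every text of every $L_i$, to an element of $\mathrm{HYP}(i)$.*
2. *Given $i$, one can compute in the limit an $\eta_i\in\mathrm{HYP}(i)$ and enumerate a finite $F_i\subseteq L_i$ such that $F_i\subseteq L_j\subseteq L_i$ implies $\eta_i\in\mathrm{HYP}(j)$.*

## 3. Basic Results on Descriptive Patterns

Our starting point is the characterisation of inclusion:

**Theorem 3** (Jiang et al. [12]). *For patterns $\gamma,\delta$, we have $L(\gamma)\subseteq L(\delta)$ if and only if $\gamma=\psi(\delta)$ for some morphism $\psi$.*

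Let $\psi$ be a morphism defined on the variables of $\delta$. A symbol $e$ is *private to $x$* under $\psi$ if it occurs exactly once in $\psi(x)$ and in the image of no other variable. In this case, $|\psi(\delta)|_e=|\delta|_x$. The next lemma is essentially known (cf. [17]).

**Lemma 4.** *Let $\gamma=\psi(\delta)$ be a pattern. If every variable of $\delta$ has a private symbol under $\psi$, then $L(\gamma)=L(\delta)$. For succinct $\delta$, the converse holds as well.*

*Proof.* Mapping one private symbol of each $x$ to $x$ and erasing all other symbols turns $\gamma$ into $\delta$.

For the converse, Theorem 3 gives a morphism $\chi$ with $\chi(\psi(\delta))=\delta$. If $\chi\circ\psi$ erased a variable, deleting this variable from $\delta$ would give a shorter equivalent pattern. So $\chi\circ\psi$ is nonerasing, and a comparison of lengths shows that it is the identity. The symbol of $\psi(x)$ that $\chi$ maps to $x$ is then private to $x$. □

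**Definition 5.** Let $x$ be a variable of $\delta$, and let $w\in L(\delta)$. We call $w$ a *witness* for $x$ if $x$ has a private letter under every parse of $w$. The *rank* $\mathrm{rk}_x(w)$ is the least value of $|\psi(\delta)|$ over all morphisms $\psi$ into $X^*$ such that $x$ has no private symbol under $\psi$ and $w$ is a morphic image of $\psi(\delta)$. If there is no such $\psi$, the rank is $\infty$.

The witnesses for $x$ are exactly the words of infinite rank. Indeed, a parse without a private letter for $x$ becomes an admissible $\psi$ once its letters are renamed. Conversely, if a letter $e$ is private to $x$ under $\tau\circ\psi$, then the symbol of $\psi(x)$ whose image contains $e$ is private to $x$ under $\psi$.

Ranks characterise descriptiveness for arbitrary languages:

**Theorem 6.** *A succinct pattern $\delta$ covering $L$ is descriptive of $L$ if and only if $\sup_{w\in L}\mathrm{rk}_x(w)=\infty$ for every variable $x$ of $\delta$.*

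*Proof.* If $\delta$ is not descriptive, then $L\subseteq L(\psi(\delta))\subsetneq L(\delta)$ for some $\psi$. By Lemma 4, some $x$ has no private symbol under $\psi$. Hence $\mathrm{rk}_x\le|\psi(\delta)|$ on $L$.

Conversely, let $\mathrm{rk}_x\le k$ on $L$. Up to renaming, there are only finitely many morphisms $\psi_1,\dots,\psi_n$ that satisfy $|\psi_i(\delta)|\le k$ and give $x$ no private symbol. Let them use pairwise disjoint sets of variables, and define $\psi(y):=\psi_1(y)\cdots\psi_n(y)$ for every variable $y$ of $\delta$. Every $\psi_i(\delta)$ is a projection of $\psi(\delta)$, so $\psi(\delta)$ is nonempty and covers $L$. As $x$ has no private symbol under $\psi$, Lemma 4 gives $L(\psi(\delta))\subsetneq L(\delta)$. □

On a bounded language, an infinite supremum is always attained:

**Lemma 7.** *Let $\delta$ cover a bounded language $B$, and let $x$ be a variable of $\delta$. Then $\mathrm{rk}_x$ takes only finitely many values on $B$.*

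*Proof.* Let $B\subseteq w_1^*\cdots w_k^*$ and $\ell:=\max_i|w_i|$. A word $w\in B$ of finite rank has a parse $\sigma$ under which $x$ has no private letter. Every $\sigma(y)$ is a factor of $w$, so it has the form $u\,w_1^{n_1}\cdots w_k^{n_k}\,v$ with $|u|,|v|\le\ell$.

We regard the letters as variables and obtain $\psi(y)$ from $\sigma(y)$ as follows. Each $w_i^{n_i}$ with $n_i\ge4$ is replaced by $w_i^dz^2$, where $z$ is a fresh variable and $d\in\{2,3\}$ has the parity of $n_i$. Substituting $w_i^{(n_i-d)/2}$ for $z$ restores $\sigma(y)$.

No fresh variable is private. Moreover, each letter occurs either equally often in $\sigma(y)$ and $\psi(y)$, or at least twice in both. Thus $x$ has no private symbol under $\psi$, and
$$\mathrm{rk}_x(w)\le|\delta|\,\bigl(2\ell+k(3\ell+2)\bigr).\qquad\square$$

**Corollary 8.**

1. *If $\delta$ covers $L$ and $S\subseteq L$ contains a witness for every variable of $\delta$, then $\delta\in D(S)\cap D(L)$.*
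2. *If $B$ is bounded and $\delta\in D(B)$ is succinct, then $B$ contains a witness for every variable of $\delta$.*

*Proof.* For the first statement, let $S\subseteq L(\gamma)\subseteq L(\delta)$ and write $\gamma=\psi(\delta)$. Since witnesses have infinite rank, every variable has a private symbol under $\psi$. So $L(\gamma)=L(\delta)$ by Lemma 4. The second statement follows from Theorem 6 and Lemma 7. □

We now turn to context-free languages.

**Theorem 9** (Ginsburg and Spanier [8]). *A reduced context-free grammar generates a bounded language if and only if, for every nonterminal $A$, each of the sets $\{u\in\Sigma^*\mid A\Rightarrow^*uAv\text{ for some }v\in\Sigma^*\}$ and $\{v\in\Sigma^*\mid A\Rightarrow^*uAv\text{ for some }u\in\Sigma^*\}$ consists of pairwise commuting words. Boundedness is decidable, and suitable words $w_1,\dots,w_k$ can be computed.*

The following lemma is related to the work of Ito and Katsura [11] on context-free languages that consist of proper powers.

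**Lemma 10.** *Every pattern covering an unbounded context-free language $L$ has a variable of frequency $1$. Consequently, $D(L)$ consists of the patterns equivalent to $x_1$.*

*Proof.* Assume that $\delta$ covers $L$ and has no such variable. After reversing $L$ and $\delta$ if necessary, Theorem 9 gives derivations $A\Rightarrow^*uAv$ and $A\Rightarrow^*u'Av'$ with $uu'\neq u'u$. Let $u_0:=uu'$, $u_1:=u'u$, $v_0:=v'v$ and $v_1:=vv'$. For suitable words $w_1,w_2,w_3$, the language $L$ contains
$$W_z:=w_1\,u_{z_1}\cdots u_{z_n}\,w_2\,v_{z_n}\cdots v_{z_1}\,w_3$$
for all $n$ and all $z\in\{0,1\}^n$. The positions of the displayed factors do not depend on $z$.

Let $n:=|\delta|(2r+1)$. In a parse of $W_z$, at most $|\delta|-1$ factors $u_{z_i}$ are cut by a boundary between occurrences of variables. Hence one occurrence produces $2r$ consecutive such factors. Let $I$ be the interval of their positions. Another occurrence of the same variable yields a disjoint interval $J$ with the same content.

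There are $O(n^2)$ possible pairs $(I,J)$, and we fix one. Split the intervals into halves $I_1,I_2$ and $J_1,J_2$, and let $R_e$ be the set of the $r$ indices belonging to $I_e$. Since $J$ is disjoint from $I$, it can depend on a bit $z_i$ with $i\in R_1\cup R_2$ only through $v_{z_i}$. These factors appear in decreasing order of $i$. So if $J_1$ meets one with $i\in R_1$, then $J_2$ meets none with $i\in R_2$.

Thus, for some $e\in\{1,2\}$, the content of $J_e$ is independent of the bits indexed by $R_e$. Equality of the contents of $I_e$ and $J_e$ then determines these $r$ bits from the others. Each pair $(I,J)$ therefore serves at most $2^{n-r}$ vectors $z$. This gives $2^n\le O(n^2)\,2^{n-r}$, which is false for large $r$. □

Finally, we need a routine consequence of Parikh's theorem [16], by which Parikh images of context-free languages are effectively semilinear.

**Lemma 11.** *It is decidable whether a given pattern $\delta$ covers a given bounded context-free language $L$.*

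*Proof.* Compute nonempty words with $L\subseteq w_1^*\cdots w_k^*$. For a language $M$, let $P(M)$ be the set of all $n\in\mathbb N^k$ with $w_1^{n_1}\cdots w_k^{n_k}\in M$. The set $P(L)$ is effectively semilinear, since context-free languages are effectively closed under inverse morphisms and intersection with regular sets.

Take a nondeterministic automaton that guesses a factorisation $w_1^{n_1}\cdots w_k^{n_k}$ of its input. Label each transition completing a factor $w_i$ with the $i$-th unit vector, and all others with the zero vector. Fix the states of an accepting run at the $|\delta|+1$ boundaries in $\delta$. For a variable $x$, run $|\delta|_x$ copies of the automaton on a common input between the prescribed states. The possible label sums form an effectively semilinear set. Adding these sets over all variables, and taking the union over all choices of states, gives $P(L(\delta))$. Inclusion of semilinear sets is decidable [8]. □

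## 4. Characterising Descriptive Generalisability

We first consider Canon, and then arbitrary strategies.

### 4.1. The Canonical Strategy and Bounded Sublanguages

Our first main result strengthens Theorem 1. Its substance lies in the sufficiency of condition (iii).

**Theorem 12.** *For every language $L$, the following are equivalent:*

*(i) Canon converges on every text of $L$ to an element of $D(L)$.*

*(ii) There is a function, computable or not, that on every text of $L$ or of a finite subset of $L$ outputs a descriptive pattern of the presented language at all but finitely many steps.*

*(iii) There is a bounded language $B\subseteq L$ with $D(B)\cap D(L)\ne\emptyset$.*

*(iv) There is a pattern covering $L$ all of whose variables have witnesses in $L$.*

*If $L$ is bounded, these conditions hold if and only if $D(L)\neq\emptyset$.*

*Proof.* If (i) holds, then Canon satisfies (ii), as it succeeds on all finite languages.

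To derive (iii) from (ii), we use the classical argument of Gold [9] and Blum and Blum [4]. Assume that (iii) fails. Then no finite subset shares a descriptive pattern with $L$. Enumerate $L$, starting with a nonempty word. After each word, repeat it until the function outputs a descriptive pattern of the finite set read so far; by (ii), this happens eventually. The result is a text of $L$ with infinitely many hypotheses outside $D(L)$, a contradiction.

If (iii) holds, choose a succinct $\delta\in D(B)\cap D(L)$. Corollary 8(2) yields (iv).

If (iv) holds, choose one witness for each variable. By Corollary 8(1), these words form a telling set, and Theorem 1 yields (i).

For the last statement, take $B=L$. □

In particular, Canon generalises every generalisable class of bounded languages, including the uncountable ones. For context-free languages, we obtain the following:

**Corollary 13.** *Canon succeeds on a context-free language $L$ if and only if $L$ is marked, or $L$ is bounded and has a descriptive pattern.*

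*Proof.* The witnesses for the variable of the pattern $x_1$ are the marked words. So marked languages satisfy (iv), and bounded languages are dealt with by Theorem 12. Let $L$ be unbounded, with a telling set $S$. Then $x_1\in D(S)$ by Lemma 10, so $S$ is marked by Corollary 8(2). □

Thus the failure of Canon on $\{aa,bb\}^*$, shown in [7, Theorem 37], extends to every unbounded and unmarked context-free language.

### 4.2. Arbitrary Strategies

On context-free languages, a strategy can surpass Canon only by recognising unboundedness:

**Theorem 14.** *Let $\mathcal L$ be any class of languages each of which is bounded or context-free. Then $\mathcal L$ is generalisable if and only if the following conditions hold:*

*(i) Every bounded member of $\mathcal L$ has a descriptive pattern.*

*(ii) Some computable function, defined on all initial segments of texts of members of $\mathcal L$, converges on every text of every unmarked $L\in\mathcal L$ to $1$ if $L$ is bounded, and to $0$ otherwise.*

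*Proof.* For the *if* direction, output $x_1$ whenever a marked word has been read or the function from (ii) has the value $0$. Otherwise, follow Canon. This strategy succeeds on marked languages by Corollary 8(1), on unmarked unbounded languages by Lemma 10, and on the remaining ones by (i) and Theorem 12.

For the *only if* direction, (i) is immediate. Given a successful strategy, output $0$ if its hypothesis has a variable of frequency $1$, and output $1$ otherwise. On unbounded members, this converges to $0$ by Lemma 10. If $L$ is bounded and unmarked, then $x_1\notin D(L)$ by Corollary 8(2). As every pattern with a variable of frequency $1$ is equivalent to $x_1$, the limit is $1$. □

For families of grammars, the procedure of Theorem 2 that finds descriptive patterns can therefore be dropped, and the sets $F_i$ no longer refer to patterns:

**Corollary 15.** *Let $(L_i)_{i\in\mathbb N}$ be given by a computable sequence of context-free grammars. This family is generalisable if and only if*

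1. *every bounded $L_i$ has a descriptive pattern, and*
2. *given $i$ with $L_i$ unbounded and unmarked, one can enumerate a finite $F_i\subseteq L_i$ such that no bounded $L_j$ satisfies $F_i\subseteq L_j\subseteq L_i$.*

*Proof.* Let $\mathrm{HYP}(i):=\{0,1\}$ for marked $L_i$. For unmarked $L_i$, let $\mathrm{HYP}(i):=\{1\}$ if $L_i$ is bounded, and $\mathrm{HYP}(i):=\{0\}$ otherwise. By Theorem 2, condition (ii) of Theorem 14 yields the required sets $F_i$.

For the converse, note that boundedness is decidable, and so is markedness, since the marked words form a regular language. For marked $L_i$, let $\eta_i:=0$ and let $F_i$ consist of a marked word of $L_i$. For unmarked bounded $L_i$, let $\eta_i:=1$ and $F_i:=\emptyset$. Otherwise, let $\eta_i:=0$ and use the given $F_i$. Theorem 2 now yields condition (ii). □

**Corollary 16.** *Let $\mathcal L$ be identifiable in the limit from positive data, with context-free grammars as hypotheses. Then $\{L\in\mathcal L\mid D(L)\ne\emptyset\}$ is generalisable.*

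*Proof.* Test the current grammar for boundedness, and apply Theorem 14. □

For example, for every $k$, the $k$-reversible languages of Angluin [3] that have a descriptive pattern form a generalisable class. Canon fails on all of its unbounded and unmarked members, among them $\{aa,bb\}^*$.

## 5. Descriptive Patterns of Regular Languages

The results of Section 4 leave one question about patterns, namely whether a bounded language has a descriptive one. We first show that the answer can be negative for regular languages, and then that it is undecidable.

### 5.1. A Regular Language without a Descriptive Pattern

A variable $x$ of a pattern *encloses* a variable $z$ if no occurrence of $z$ lies before the first or after the last occurrence of $x$. In particular, every variable encloses itself.

**Lemma 17.** *Let a letter $c$ be private to $z$ under a parse of $w$. Suppose that every other letter of $w$ occurs both before the first and after the last $c$. Then every variable with a private letter under this parse encloses $z$.*

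*Proof.* Let $e$ be private to $x\ne z$. Every occurrence of $z$ produces a $c$. Hence the occurrences of $x$ producing the first and the last $e$ lie before and after all occurrences of $z$, respectively. □

**Theorem 18.** *For distinct $a,b\in\Sigma$, the language $L:=(aa)^+\,b\,(aa)^+\,b\,aa$ has no descriptive pattern.*

*Proof.* Assume that $\delta\in D(L)$ is succinct. By Corollary 8(2), every variable has a witness in $L$, so all frequencies are $2$ or at least $6$. Under every parse of a word of $L$, the letter $b$ is therefore private to a variable of frequency $2$. By Lemma 17, every variable encloses a variable of frequency $2$.

Let $n:=|\delta|+1$. In a parse of $a^{2n}baabaa$, let $b$ be private to $y$. The image of some variable contains $aaa$, so each occurrence of this variable produces a part of $a^{2n}$. The second occurrence of $y$ does not. Hence this variable differs from $y$, and all its occurrences precede those of $y$. It encloses a variable $x$ of frequency $2$, and so $xxyy$ is a projection of $\delta$.

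In a parse of $aaba^{2n}baa$, let $b$ be private to $y'$. The image of $y'$ is a factor of $aabaa$. Some other variable has an image containing $aaa$, and all its occurrences lie between those of $y'$. As before, $\delta$ has a projection $y'x'x'y'$.

Now consider any word $a^{2i}ba^{2j}baa\in L$. Erasing all variables not mentioned, we obtain a parse from
$$\begin{aligned}x&\mapsto a^{i-j+1},&y&\mapsto a^{2j-2}baa&&\text{if }j\le i+1,\\ x'&\mapsto a^{j-i-1},&y'&\mapsto a^{2i}baa&&\text{if }j>i+1.\end{aligned}$$
Under these parses, $a$ is not private to any variable. Thus only $y$ and $y'$ can have witnesses, and $\delta$ has at most two variables. But then $xxyy=\delta=y'x'x'y'$, which is impossible. □

### 5.2. Encoding Diophantine Equations

The rest of this section proves our second main result.

**Theorem 19.** *Let $|\Sigma|\ge4$. Each of the following problems is $\Sigma^0_1$-complete, both for languages $L$ given by finite automata and for languages given by context-free grammars:*

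1. *Does Canon succeed on $L$, i.e., does $L$ have a telling set?*
2. *Does $L$ have a descriptive pattern, i.e., is $\{L\}$ generalisable?*

We reduce from the solvability of polynomial equations in positive integers, which is $\Sigma_1^0$-complete (see Matiyasevich [14]). As in the undecidability proof of Jiang et al. [12], a finite list of tests detects all invalid encodings. In our setting, an invalid encoding is a morphic image of another word of $L$, and so it has no influence on $D(L)$. If all encodings are invalid, an obstruction like that of Theorem 18 arises. Otherwise, the valid encodings supply the missing witnesses.

A *test* for unknowns $n_1,\dots,n_m$ is a system of equations $n_k=e_k$, $1\le k\le m$. Each $e_k$ is a possibly empty sum which consists, in this order, of

- at most one summand $s$,
- at most two summands, each equal to $1$ or $t$, and
- at most one summand $\mu_k\pi$ with $\pi\in\{1,t,t+1\}$.

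Exactly two of the sums contain $s$, and the set of their indices is the *shape* of the test. A vector of positive integers *triggers* the test if the equations hold for some integers $s\ge t\ge1$ and $\mu_k\ge0$.

**Lemma 20.** *From a polynomial equation, one can compute $m\ge4$ and finitely many tests with the following property. The set of vectors of positive integers triggering no test is infinite if the equation is solvable in positive integers, and empty otherwise.*

*Proof.* By moving negative terms to the other side and introducing auxiliary unknowns, we obtain a system of constraints $A=1$, $A=B$, $A+B=C$ and $AB=C$ over the positive integers, with distinct unknowns in each constraint. For $\varphi(A):=A(A+1)$, we have $\varphi(A+B)=\varphi(A)+\varphi(B)+2AB$. So products can be replaced by constraints $B=A(A+1)$. We express these through least common multiples, a classical device (cf. Robinson [18]).

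In the tests below, $A\ge e$ abbreviates $A=e+\mu\cdot1$. Every unknown not mentioned has the equation $n_k=\mu_k\cdot1$.

*The constraint $A=1$.* We use $(A\ge s+1,\ B\ge s)$, where $B$ is any other unknown.

*The constraint $A=B$.* We use $(A=s,\ B\ge s+1)$, and the same test with $A$ and $B$ exchanged.

*The constraint $A+B=C$.* We use the following tests, and the same tests with $A$ and $B$ exchanged:
$$\begin{aligned}&(A=t,\ B=s,\ C\ge s+t+1),&&(B\ge s,\ C=s),\\&(A\ge t,\ B\ge s+1,\ C=s+t),&&(A\ge t+1,\ B\ge s,\ C=s+t).\end{aligned}$$
None is triggered if $A+B=C$. Otherwise, assume $A\le B$. The first test is triggered if $C>A+B$, and the second if $C=1$. If $2\le C<A+B$, let $t:=\min(A,\lfloor C/2\rfloor)$ and $s:=C-t\ge t$. For $t=A$, we have $s<B$, which triggers the third test. For $t<A$, we have $s\le t+1\le B$, which triggers the fourth.

*The auxiliary constraint $A\mid B$.* By the preceding constraints, we introduce $U=A+B$ and $V=2A$. We then use
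$$(A=t,\ U=s+1+\mu t,\ V\ge s+1+1).$$
This test is triggered exactly if $A+B$ is the sum of a nonnegative multiple of $A$ and a number strictly between $A$ and $2A$, i.e., exactly if $A\nmid B$.

*The constraint $B=A(A+1)$.* We introduce $A'=A+1$ and $B'=B$, require $A\mid B$ and $A'\mid B$, and use
$$(A=t,\ B=s+t+\mu t,\ B'=s+\mu'(t+1)).$$
This test is triggered exactly if $B-s$ is a positive multiple of $A(A+1)$ for some $s\ge A$. Among the positive multiples $B$ of $A(A+1)$, this holds for all but the least.

Thus a vector triggers no test if and only if it satisfies all constraints. Adding unconstrained unknowns ensures that $m\ge4$ and that the set of solutions is empty or infinite. □

We add some *idle tests*. For every two-element set $\{i,j\}\subseteq\{1,\dots,m\}$, every $k$ and every $\pi\in\{1,t,t+1\}$, there is an idle test with the summand $s$ in $e_i$ and $e_j$, the summand $\mu_k\pi$ in $e_k$, and no other summands. As $m\ge4$, one of its sums is empty. So no vector of positive integers triggers it.

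We now define a language over $\{a,b,c,\#\}\subseteq\Sigma$. Let
$$f:=m+2,\qquad g:=2f-2,\qquad q:=fg,\qquad H:=b^g\,c^{g/2}\,b^{q-g}a^q.$$
Note that $f<g<2f$. We write
$$\langle u_0,\dots,u_m\rangle:=\#u_0\#u_1\cdots\#u_m\#$$
and call the $u_k$ the *blocks* of this word. The word has *shape* $\{i,j\}$ if $u_i,u_j\in\{a,b\}^*c^{g/2}\{a,b\}^*$ and all other blocks lie in $\{a,b\}^*$. Its $m+3$ *segments* are then the other blocks and the parts of $u_i$ and $u_j$ on either side of $c^{g/2}$. We use three kinds of words.

- *Code words* are the words $w(n):=\langle a^g,a^{qn_1},\dots,a^{qn_m}\rangle$ with all $n_k\ge1$.
- *Test words* are the words $\langle a^g,u_1,\dots,u_m\rangle$ obtained from a test and arbitrary values $\mu_k\ge0$ as follows. Let $p(1):=a$, $p(t):=ab$ and $p(t+1):=aab$. To form $u_k$, replace the summands $s$, $\pi$ and $\mu_k\pi$ of $e_k$ by $H$, $p(\pi)^q$ and $p(\pi)^{q\mu_k}$, respectively, and concatenate.
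- *Forcing words* are the words of any shape $\{i,j\}\subseteq\{1,\dots,m\}$ whose $r$-th segment from the left, $0\le r\le m+2$, is
$$\prod_{l=5r+1}^{5r+5}(ba^lb)^{q\nu_l}\qquad\text{with arbitrary }\nu_l\ge1.$$

Let $K$ be the set of all test words and forcing words, and let $L$ consist of $K$ and all code words. Both languages are bounded and effectively regular. Every $w\in K$ has the following properties:

- **(K1)** $|w|_\#=f$, $|w|_c=g$, and $|w|_a,|w|_b>g$.
- **(K2)** Each of $\#,a,b$ occurs before the first and after the last $c$.
- **(K3)** Every segment is a product of five, possibly empty, $g$-th powers.

The choice of $f$ and $g$ severely restricts the possible parses:

**Lemma 21.** *Let every variable of $\delta$ have frequency $f$ or at least $g$, and let $\sigma$ be a parse of some $w\in L$. Then $\#$ is private to a variable $y$ with $\sigma(y)=\#$, and all variables not enclosed by $y$ are erased. If $w\in K$, then $c$ is private to a variable $z$ with $\sigma(z)=c$.*

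*Proof.* Neither $f$ nor $g$ is a sum of two or more frequencies, so both letters are private. As $w$ begins and ends with $\#$, so does $\sigma(y)$, and nothing is produced before the first or after the last $y$. A factor $cc$ of $w$ stems from two different occurrences of $z$, so $\sigma(z)$ ends and begins with $c$. □

**Lemma 22.** *The word $w(n)$ is a morphic image of a word in $K$ if and only if $n$ triggers a test.*

*Proof.* If $n$ triggers a test, take the test word with the corresponding values $\mu_k$. Apply the morphism $h$ that fixes $\#$ and $a$ and satisfies $h(b)=a^{t-1}$ and $h(c)=a^{2f(s-t)}$. Then $h(p(\pi))=a^\pi$ and $h(H)=a^{qs}$, so the image is $w(n)$.

Conversely, let $h(v)=w(n)$ with $v\in K$. Regarding $v$ as a pattern, we see from (K1) and Lemma 21 that $h$ fixes $\#$ and maps blocks to the corresponding blocks. The block $a^g$ is not a product of $q$-th powers. So $v$ is a test word, and $h(a)=a$. Let $t:=|h(ab)|\ge1$. All block lengths $qn_k$, and the contributions of all summands other than $s$, are multiples of $q$. Hence
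$$|h(H)|=qt+\tfrac g2|h(c)|=qs$$
for an integer $s\ge t$. Dividing the block lengths by $q$ gives the equations of the test. □

Let $E$ be the set of those code words that are not morphic images of words in $K$. By Lemmas 20 and 22, $E$ is infinite if the given equation is solvable, and empty otherwise. Since every $L(\delta)$ is closed under morphisms, a pattern covers $L$ if and only if it covers $K\cup E$.

### 5.3. Nonexistence and Existence of Telling Sets

**Lemma 23.** *If $E=\emptyset$, then $D(L)=\emptyset$.*

*Proof.* We have $D(L)=D(K)$. Assume that $\delta\in D(K)$ is succinct. By Corollary 8(2), every variable has a witness in $K$. By (K1), Lemma 21 therefore applies to $\delta$. By (K2) and Lemma 17, every variable encloses a variable of frequency $g$.

Fix a shape, and consider a parse of the forcing word of this shape with all $\nu_l=|\delta|$. Let $y$ and $z$ be as in Lemma 21. The $|\delta|-1$ boundaries between occurrences of variables cannot cut all copies of $ba^lb$. So, for each $l$, the image of some variable $v_l$ contains $ba^lb$.

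This factor occurs only inside the $l$-th power, and so every occurrence of $v_l$ produces a part of that power. Clearly, $v_l\notin\{y,z\}$. Moreover, $v_l\ne v_{l'}$ for $l<l'$: otherwise, the first occurrence of this variable would reach the $l'$-th power, while the second would still meet the $l$-th. Hence the occurrences of $y$, $z$ and the $v_l$ are ordered in $\delta$ as the letters $\#$, the letters $c$ and the powers are ordered in the forcing word.

Let $z_l$ be a variable of frequency $g$ enclosed by $v_l$. Then $y$, $z$ and the $z_l$ are pairwise distinct. The projection of $\delta$ to these variables results from the forcing word by replacing $\#$ with $y$, $c$ with $z$, and the $l$-th power with $z_l^g$.

By (K3), every word in $K$ of the fixed shape has a parse that maps $y$ to $\#$, $z$ to $c$ and the $z_l$ into $\{a,b\}^*$, and that erases all other variables. By (K1), neither $a$ nor $b$ is private under this parse. So words of this shape can be witnesses only for $y$ and $z$.

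As $y$ has frequency $f$, every variable of frequency $g$ is the variable $z$ of some shape. But each such $z$ encloses another variable of frequency $g$, namely any $z_l$ of the segment following the first $c^{g/2}$. This gives an infinite sequence of properly nested variables in $\delta$, a contradiction. □

**Lemma 24.** *If $E$ is infinite, then $L$ has a telling set.*

*Proof.* We construct a pattern satisfying condition (iv) of Theorem 12. A *copy* of a word is obtained by renaming its letters injectively to fresh variables. We speak of the $\#$-variable, the $a$-variable, etc., of a copy.

For each idle test and each of the $m+3$ segments, we *reserve* five words of $E$, such that all reserved words are distinct. We then choose $N$ greater than the length of every reserved word. The *generators* are the words of the idle tests for $\mu_k=N$. The factor $p(\pi)^{qN}$ of a generator is its *long factor*; it is a suffix of a segment.

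For a generator $v$, we obtain a pattern $\beta_v$ from a copy of $v$ by inserting, into each segment, copies of the five words reserved for it. They are placed directly before the long factor if the segment contains it, and at the end of the segment otherwise. An inserted copy can produce any $f$-th power through its $\#$-variable. Hence the five copies in a segment can produce any product of five $q$-th powers.

Let $R$ be the set of words in $K\cup E$ that lie in no $L(\beta_v)$.

**Claim 1.** *$R$ is finite and contains no forcing word.*

*Proof (Claim 1).* To produce a forcing word, take a generator of the same shape. Map its $\#$- and $c$-variables back to their letters, erase its other two variables, and let the inserted copies produce the segments.

Next, consider a test word with a summand $\mu_k\pi$ where $\mu_k\ge N$. Take the generator with the same shape, $k$ and $\pi$, and map its four variables back to their letters. In each segment, at most three $q$-th powers are missing, and they belong at the position of the inserted copies.

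Finally, consider a code word with some $n_k\ge N$. Take a generator with the long factor $a^{qN}$ in block $k$ and with a shape not containing $k$. Map its $\#$- and $a$-variables back, and erase the other two. Block $k$ becomes $a^{qN}$, the two blocks of the shape become $a^q$, and the remaining blocks, except for block $0$, become empty. The inserted copies supply the missing powers of $a^q$.

Only finitely many test words and code words remain. □ (Claim 1)

Let $\delta$ be the concatenation of all $\beta_v$ and of one copy of each word in $R$. It covers $K\cup E$, and hence $L$. Its $\#$-variables have frequency $f$, its $c$-variables have frequency $g$, and all other frequencies exceed $g$.

The generators, the reserved words and the words of $R$ form three disjoint sets, since each word of the first two kinds lies in some $L(\beta_v)$. So each of these words has exactly one copy in $\delta$.

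**Claim 2.** *If $w$ is one of these words, then its only parse maps the copy of $w$ back to $w$ and erases all other variables.*

*Proof (Claim 2).* Let $\sigma$ be a parse of $w$, and let $y$ be as in Lemma 21. Then $y$ is the $\#$-variable of the copy of some word $v$. Only the variables of this copy and, if $v$ is a generator, those inserted into it can have nonempty images. By Claim 1, neither $v$ nor $w$ is a forcing word.

Block $0$ of $w$ is $a^g$. It is produced by $g$ occurrences of the $a$-variable of $v$, possibly followed by inserted copies. The variables of these copies occur nowhere else, and their frequencies equal $f$ or exceed $g$. So they cannot produce a word of length $g$. It follows that the $a$-variable of $v$ is mapped to $a$.

If $w\in K$, then Lemma 21 shows that $v\in K$ and that the $c$-variable of $v$ is mapped to $c$. Hence $v$ and $w$ have the same shape, and segments are mapped to the corresponding segments. Applying the preceding argument to a segment $b^g$, we find that the $b$-variable of $v$ is mapped to $b$.

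First assume that $v$ is not a generator. Then $w$ is a morphic image of $v$. If $w\in K$, all four letters are fixed, so $w=v$. If $w\in E$, then $v\notin K$ by the definition of $E$. So $v$ is a code word, both of its letters are fixed, and again $w=v$.

Now assume that $v$ is a generator. Then $w\in L(\beta_v)$, so $w\notin R$. Moreover, $|w|\ge|v|_a\ge N$, so $w$ is not reserved. Thus $w$ is a generator of the same shape as $v$, and all four letters are fixed. The long factor of $v$ is therefore a suffix of the corresponding segment of $w$.

Segments of a generator that do not contain its long factor are shorter than $2q$. So the two long factors lie in the same segment. Their last three letters, which are $aaa$, $bab$ or $aab$, show that they belong to the same $\pi$. Hence $w=v$, and a comparison of lengths shows that the inserted copies are erased. □ (Claim 2)

By Claim 2, each of these words is a witness for all variables of its copy. Thus every variable of $\delta$ has a witness in $L$, and Corollary 8(1) provides a telling set. □

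*Proof of Theorem 19.* If the given equation is solvable, then the regular language $L$ has a telling set by Lemma 24. Otherwise, it has no descriptive pattern by Lemma 23. So both problems are $\Sigma_1^0$-hard.

For membership in $\Sigma_1^0$, let a context-free grammar be given, and decide whether its language is bounded. If it is not, Lemma 10 and Corollary 13 answer both questions effectively. If it is, both questions are equivalent to condition (iv) of Theorem 12. We can search for a pattern and witnesses as in that condition, since covering is decidable by Lemma 11 and every word has only finitely many parses. □

A hypothesis of Canon is correct only after a telling set has been read. The words needed for this can be extremely long:

**Corollary 25.** *Let $|\Sigma|\ge4$. There is no total computable function $F$ such that every language that has a telling set and is accepted by an automaton with $n$ states has a telling set consisting of words of length at most $F(n)$.*

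*Proof.* Assume that $F$ exists. For a language $L$ from the reduction, let $S$ be the set of its words up to the length given by $F$. By Corollary 8, $L$ has a telling set if and only if some pattern $\delta$ covering $L$ has witnesses in $S$ for all its variables. Fix one parse for each word of $S$. Every variable of such a $\delta$ has a nonempty image under one of these parses, so $|\delta|\le\sum_{w\in S}|w|$. A finite search would therefore decide solvability. □

The negative results carry over to E-patterns with terminal symbols, which strengthens the main theorem of [6]:

**Corollary 26.** *With respect to the class of all E-pattern languages over $\Sigma$, some regular language has no descriptive pattern. For $|\Sigma|\ge4$, it is undecidable whether a regular language has one.*

*Proof.* The E-patterns covering $L\cup\{\lambda\}$ are exactly the terminal-free patterns covering $L$. Now apply Theorems 18 and 19. □

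## 6. Conclusion and Further Directions

We have shown that bounded sublanguages can replace the finite telling sets of Freydenberger and Reidenbach. For context-free languages, descriptive generalisation consequently splits into two separate matters: descriptive patterns have to exist, and the learner has to recognise boundedness in the limit. Both the existence of descriptive patterns and the success of Canon are undecidable for regular languages. Hence, over four or more letters, no characterisation of the languages with telling sets can be decidable, even on finite automata.

Our reduction needs four letters, whereas Theorem 18 needs only two. We do not know whether Theorem 19 holds for binary or ternary alphabets. Furthermore, Theorem 14 is specific to terminal-free E-patterns and relies on Lemma 10, which fails for languages such as $L(x_1x_1)$. Since Theorem 6 holds for all languages, ranks might lead to a corresponding characterisation for larger classes, such as the multiple context-free languages.
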